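# Sharp Limits on the Capacity Degradation Caused by Nakagami-Hoyt Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodic capacity of the multiple-input multiple-output (MIMO) channel $\mathbf H=\mathbf A+\mathbf R\mathbf Z\mathbf T$, known at the receiver, is studied. The matrix $\mathbf Z$ has independent, identically distributed Nakagami-$q$ (Hoyt) entries, while the line of sight $\mathbf A$ and the correlation factors $\mathbf R,\mathbf T$ are arbitrary. For $0<q\le1$ the capacity is shown to differ from its value at $q=1$ by at most $\log_2\frac{1+q^2}{2q^2}$ bits in total, for all array sizes and powers. No smaller constant holds in this generality. A line of sight can also turn the loss into a gain. Gains arbitrarily close to $\log_2\frac2{1+q^2}$ bits are constructed, and the gain is bounded by an absolute constant for all $0\le q\le1$. With neither line of sight nor correlation, and with isotropic input, the capacity is proved to increase strictly with $q$, and the best uniform bound on the loss is $\log_2\frac{1+q^2}{2q}$.

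**Index Terms:** Channel capacity, Hoyt distribution, Laguerre crossover ensemble, line of sight, MIMO channels, random matrices.

## I. Introduction

Most models of multipath propagation give equal power to the two quadratures of the scattered signal. The Nakagami-$q$ (Hoyt) model allows their standard deviations to have any ratio $q\in[0,1]$ [1]. Since the theory of MIMO channels has been developed mainly for the circular case $q=1$ [2], it is useful to know how much the capacity can change when $q<1$.

Exact results are available for zero-mean channels with independent and identically distributed (iid) entries. The single-antenna link is analyzed in [3] and the $2\times2$ link in [4]. Kumar and Pandey [5] found the eigenvalue statistics for all array sizes from the crossover between the Laguerre orthogonal and unitary ensembles. They observed numerically that the capacity degrades as $q$ decreases, and they proposed correlated and keyhole channels for further study.

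More general channels have been treated asymptotically. Hachem *et al.* [6] computed the bias of the mutual information due to non-circular entries in zero-mean channels. Zhang and Song [7], whose work is closest to ours, included a line of sight. Both assume diagonal correlation matrices, bounded norms, a fixed power, and array sizes tending to infinity proportionally. Non-diagonal correlation in large real channels is treated in [8]. These limit theorems do not bound the degradation of a given finite array, and they are not uniform in the power.

Our aim is to find the largest possible degradation without such restrictions. For $0<q\le1$, any line of sight, any Kronecker correlation, any array sizes and any power, we prove

$$|\mathcal C(q)-\mathcal C(1)|\le\log_2\frac{1+q^2}{2q^2},\tag{1}$$

and we construct channels whose loss approaches this value. To our knowledge no bound independent of size and power has been published for these channels.

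We also determine how far the observation in [5] extends. It holds for every iid zero-mean channel, with a smaller sharp constant. It fails with a line of sight, where Hoyt scattering can increase the capacity. The worst loss diverges as $q\to0$, but we show that the gain stays bounded.

Sec. II defines the model. Sec. III reduces the problem to a shifted random determinant and states the estimates we need. Sec. IV applies them to the capacity, and Sec. V concludes. Appendices A to E contain the remaining proofs.

## II. Nakagami-$q$ MIMO Channel Model

Let $\mathbf Z_b$ be a matrix with iid entries distributed as

$$\sqrt{\tfrac{1+b}2}\,X+\mathrm i\sqrt{\tfrac{1-b}2}\,Y,\qquad b=\frac{1-q^2}{1+q^2},\tag{2}$$

where $X,Y$ are independent standard real Gaussians. Each entry $Z$ has $\mathbb E|Z|^2=1$ and $\mathbb EZ^2=b$. In the notation of [5], $b=e^{-\tau}$ and $\Omega=1$. The $N_r\times N_t$ channel matrix is

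$$\mathbf H=\mathbf A+\mathbf R\,\mathbf Z_b\mathbf T,\tag{3}$$

where $\mathbf A,\mathbf R,\mathbf T$ are any fixed complex matrices of compatible sizes. The noise is standard circular Gaussian and the receiver knows $\mathbf H$. For a nonempty bounded set $\mathcal Q$ of input covariances, put

$$\mathcal C(q)=\sup_{\mathbf Q\in\mathcal Q}\mathbb E\log_2\det(\mathbf I+\mathbf H\mathbf Q\mathbf H^\dagger).\tag{4}$$

The two standard choices are the *isotropic* input $\mathbf Q=(\mathcal P/N_t)\mathbf I$, used in [5], and the *optimized* input, for which $\mathcal Q=\{\mathbf Q\succeq0:\operatorname{tr}\mathbf Q\le\mathcal P\}$.

The logarithm of the modulus of a nonzero polynomial in Gaussian variables is integrable. We use this fact without further mention.

## III. Reduction to a Shifted Determinant

For an $n\times n$ complex matrix $\mathbf D$ define

$$\Phi(b;\mathbf D)=\mathbb E\ln|\det(\mathbf D+\mathbf Z_b)|^2,\qquad F(\mathbf D)=\Phi(0;\mathbf D).\tag{5}$$

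Fix $\mathbf Q$ and absorb $\mathbf Q^{1/2}$ into $\mathbf A$ and $\mathbf T$. By enlarging $\mathbf Z_b$ and padding $\mathbf A,\mathbf R,\mathbf T$ with zeros, we may take all matrices to be $n\times n$. Suppose first that $\mathbf R$ and $\mathbf T$ are invertible.

Let $\mathbf Y_1,\mathbf Y_2$ be independent copies of $\mathbf Z_0$, independent of $\mathbf H$. Given $\mathbf H$, the matrix $\mathbf Y_1+\mathbf Y_2\mathbf H$ has the law of $\mathbf Y_1(\mathbf I+\mathbf H^\dagger\mathbf H)^{1/2}$. It also equals $\mathbf Y_2\mathbf R(\mathbf D+\mathbf Z_b)\mathbf T$, where $\mathbf D=\mathbf R^{-1}(\mathbf A+\mathbf Y_2^{-1}\mathbf Y_1)\mathbf T^{-1}$. Hence

$$\mathbb E\ln\det(\mathbf I+\mathbf H\mathbf H^\dagger)=\ln|\det\mathbf R\mathbf T|^2+\mathbb E_{\mathbf D}\,\Phi(b;\mathbf D).\tag{6}$$

The law of $\mathbf D$ does not involve $b$. Any bound on $\Phi(b_1;\mathbf D)-\Phi(b_2;\mathbf D)$ that is uniform in $n$ and $\mathbf D$ therefore holds for the mutual information. It extends to singular $\mathbf R,\mathbf T$ by continuity, and it survives the supremum in (4).

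Let $a_1,\dots,a_n$ be the eigenvalues of $\mathbf D^\dagger\mathbf D$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent exponential variables of mean one. Appendix A shows that

$$F(\mathbf D)=\mathbb E\max_{t\ge0}\Big[\sum_{j=1}^n\varepsilon_j\ln(a_j+t)-t\Big].\tag{7}$$

Other exact expressions for $F$ follow from the noncentral Wishart law [9]. Replacing each $\varepsilon_j$ by 1 gives the high-power form of the usual large-system approximation [10].

Let $\partial_{\mu\nu}=\partial/\partial D_{\mu\nu}$ be the Wirtinger derivative, and put $\mathcal L=\sum_{\mu,\nu}\partial_{\mu\nu}^2$. Although this operator has $n^2$ terms, we derive from (7) in Appendix B that

$$|\mathcal LF(\mathbf D)|\le1\qquad\text{for every }n\text{ and every }\mathbf D.\tag{8}$$

This is the main estimate of the paper. Standard Gaussian interpolation [11] then gives

$$\Big|\frac{\partial\Phi}{\partial b}(b;\mathbf D)\Big|\le\frac1{1-b},\qquad0\le b<1.\tag{9}$$

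The right side is not integrable at $b=1$. Appendix D shows by a separate argument that there is an absolute constant $c_0$ with

$$\Phi(b;\mathbf D)\le F(\mathbf D)+c_0,\qquad0\le b\le1.\tag{10}$$

The extremal shifts are the scalar matrices $\mathbf D_z=-\sqrt n\,z^{-1}\mathbf I$. Appendix C shows that for $0\le b\le1$, as $n\to\infty$,

$$\Phi(b;\mathbf D_z)-n\ln\frac n{|z|^2}\longrightarrow\ln|1-bz^2|\tag{11}$$

in $L^1$ on every circle $|z|=\varrho\in(0,1)$.

## IV. Bounds on the Shannon Capacity

**Theorem 1.** *Let $0<q_1\le q_2\le1$. Every channel (3) satisfies, for every $\mathcal Q$,*

$$|\mathcal C(q_2)-\mathcal C(q_1)|\le\log_2\frac{q_2^2\,(1+q_1^2)}{q_1^2\,(1+q_2^2)}.\tag{12}$$

*For both isotropic and optimized inputs, the right side is the supremum of $\mathcal C(q_2)-\mathcal C(q_1)$ over all powers and all square channels $\mathbf H=\mu\mathbf I+\mathbf Z_b$ with $\mu\in\mathbb C$.*

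*Proof.* Integrating (9) gives the bound $\ln\frac{1-b_2}{1-b_1}$. Since $1-b=2q^2/(1+q^2)$, (12) follows from (6).

For $\mathbf H=\mathbf D_z+\mathbf Z_b$, capacity differences tend to the corresponding differences of $\Phi/\ln2$ as $\mathcal P\to\infty$ (Appendix C). The limit in (11) is continuous in $z$. So the supremum is at least $\log_2\frac{|1-b_2z^2|}{|1-b_1z^2|}$ for each $0<|z|<1$. Let $z\to1$. ∎

The case $q_2=1$ is (1). The same example with $b_1=1$ shows that the loss is unbounded at $q=0$.

**Theorem 2.** *For $0\le q\le1$, let $\mathcal G(q)$ be the supremum of the gain $\mathcal C(q)-\mathcal C(1)$ over all channels (3) and all $\mathcal Q$. Then*

$$\log_2\frac2{1+q^2}\le\mathcal G(q)\le\min\Big\{\log_2\frac{1+q^2}{2q^2},\ \frac{c_0}{\ln2}\Big\}.\tag{13}$$

*The lower bound already holds for the channels $\mu\mathbf I+\mathbf Z_b$ with either standard input.*

*Proof.* The upper bounds follow from (1), and from (10) with (6). For the lower bound, repeat the preceding construction and let $z\to\mathrm i$. ∎

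For uncorrelated circular scattering, the capacity depends on the line of sight only through its singular values [12]. The two examples above have the same singular values and differ only in a common phase. A line of sight aligned with the stronger quadrature gives the worst loss, while one aligned with the weaker quadrature gives a gain.

We next return to the model of [5]. Write $N=\min(N_t,N_r)$, $M=\max(N_t,N_r)$ and $(x)_k=\Gamma(x+k)/\Gamma(x)$.

**Theorem 3.** *Let $\mathbf H=\mathbf Z_b$, with isotropic input of power $\mathcal P>0$. For $0\le q\le1$,*

$$\mathcal C(1)-\mathcal C(q)=\frac1{\ln2}\sum_{k=1}^\infty\eta_k(\mathcal P)\,\frac{(N/2)_k}{((M+1)/2)_k}\,\frac{b^{2k}}{2k},\tag{14}$$

*where each $\eta_k$ is independent of $q$ and increases strictly from 0 to 1 as $\mathcal P$ goes from 0 to $\infty$. Thus $\mathcal C(q)$ increases strictly with $q$, and for $0<q<1$*

$$0<\mathcal C(1)-\mathcal C(q)<\log_2\frac{1+q^2}{2q}.\tag{15}$$

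*The upper bound is approached by letting $\mathcal P\to\infty$ and then $N_t=N_r\to\infty$.*

The proof is in Appendix E. The table gives the three constants in bits per channel use, for the whole array.

| $q$ | Worst loss, iid zero mean | Worst loss, model (3) | Gain constructed |
|---|---|---|---|
| 0.9 | 0.008 | 0.160 | 0.144 |
| 0.5 | 0.32 | 1.32 | 0.68 |
| 0.1 | 2.34 | 5.66 | 0.99 |

Two extensions follow from the same proofs.

First, the upper bounds in Theorems 1 and 2 hold for random $\mathbf A,\mathbf R,\mathbf T$ independent of $\mathbf Z_b$, provided (4) is finite. It suffices to condition on them for each fixed $\mathbf Q$. Changing one factor at a time, a product of $L$ independent Hoyt matrices satisfies (1) with the right side multiplied by $L$. A keyhole channel is a case of $L=2$.

Second, the independent unit-variance Gaussian entries of $\mathbf Z$ may have different complex pseudo-variances $b_{\mu\nu}=\mathbb EZ_{\mu\nu}^2$. If $|b_{\mu\nu}|\le b<1$, then (1) holds with the right side multiplied by 3 (Appendix B). We do not claim that the factors $L$ and 3 are sharp.

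## V. Conclusion

The largest change in ergodic capacity that Nakagami-$q$ scattering can cause in the model (3) is $\log_2\frac{1+q^2}{2q^2}$ bits. Every capacity result for correlated Rician channels of this form therefore carries over to Hoyt scattering with at most this error. The degradation observed in [5] holds for all iid zero-mean channels, but a line of sight can reverse it.

We have not found the exact value of $\mathcal G(q)$, and we have not optimized $c_0$. The two sides of (13) agree to first order as $q\to1$. We conjecture that the lower bound is exact, in which case the gain never exceeds one bit.

## Appendix A: Proof of Equation (7)

By unitary invariance take $\mathbf D=\operatorname{diag}(d_j)$ with $d_j=\sqrt{a_j}$. Put

$$r_j(t)=\frac1{a_j+t},\qquad P(t)=\prod_{j=1}^n(a_j+t),\qquad F_j=\frac{\partial F}{\partial a_j}.$$

Call the right side of (7) $\widetilde F$. The maximum in it is attained at

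$$t_*=\inf\Big\{t>0:\sum_j\varepsilon_jr_j(t)\le1\Big\}.\tag{A1}$$

Set $x_j=\varepsilon_jr_j(t_*)$, so that $\sum_jx_j\le1$. For positive $a_j$ the envelope theorem gives $\partial\widetilde F/\partial a_j=\mathbb Ex_j$.

Let $\psi$ be the digamma function. At $\mathbf D=\mathbf 0$ the variable $t_*=\sum_j\varepsilon_j$ has a gamma law, so

$$\widetilde F(\mathbf 0)=n\psi(n+1)-n=\sum_{k=1}^n\psi(k)=F(\mathbf 0).$$

By continuity and symmetry it remains to prove $F_1=\mathbb Ex_1$.

**The derivative of $\widetilde F$.** Write $x_1=x_1(a_1)$. For $0<u<1$ let

$$t(u)=\inf\Big\{t>0:\sum_{j\ge2}\varepsilon_jr_j(t)\le1-u\Big\}.$$

We claim that $x_1>u$ exactly when $\varepsilon_1>u\,(a_1+t(u))$.

Suppose this inequality holds. If $t_*\le t(u)$, then $x_1\ge\varepsilon_1r_1(t(u))>u$. If $t_*>t(u)$, then $x_1=1-\sum_{j\ge2}x_j>u$.

Suppose it fails. Then $t_*\le t(u)$. If $t_*=t(u)$, then $x_1\le u$ directly. If $t_*<t(u)$, then $x_1\le1-\sum_{j\ge2}x_j<u$.

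Since $t(u)$ depends on neither $a_1$ nor $\varepsilon_1$, the claim gives $\Pr\{x_1(a_1)>u\}=e^{-a_1u}\Pr\{x_1(0)>u\}$. Integrating over $u$,

$$a_1\,\mathbb Ex_1(a_1)=1-\mathbb Ee^{-a_1x_1(0)}.\tag{A2}$$

**The derivative of $F$.** Let $\mathbf v$ be a unit vector annihilated by rows $2,\dots,n$ of $\mathbf D+\mathbf Z_0$. The quantity $|\det(\mathbf D+\mathbf Z_0)|^2$ is the Gram determinant of these rows times $|d_1v_1+\zeta|^2$. Here $\zeta$ is a standard circular Gaussian independent of these rows.

Averaging over the phase of $\zeta$ gives $\mathbb E\ln|c+\zeta|^2=\mathbb E\ln\max(|c|^2,|\zeta|^2)$. The derivative of this with respect to $\ln|c|^2$ is $1-e^{-|c|^2}$. Hence

$$a_1F_1=1-\mathbb Ee^{-a_1|v_1|^2}.\tag{A3}$$

**Comparison.** The law of $\mathbf v$ does not involve $a_1$, so set $a_1=0$. We show that $(x_j)$ and $(|v_j|^2)$ then have the same law. This is trivial for $n=1$.

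For $n\ge2$, note that $t_*>0$ and $\sum_jx_j=1$. The substitution $\varepsilon_j=x_j(a_j+t)$ has Jacobian $P(t)\sum_jx_jr_j(t)$. So $(x_2,\dots,x_n)$ has density

$$e^{-\sum_ja_jx_j}\int_0^\infty e^{-t}P(t)\sum_{j=1}^nx_jr_j(t)\,dt.\tag{A4}$$

Now write rows $2,\dots,n$ as $[\mathbf z,\mathbf K]$, where $\mathbf K=\mathbf D'+\mathbf Z_0'$ is square. Then $\mathbf v$ is proportional to $(1,\mathbf w)$ with $\mathbf w=-\mathbf K^{-1}\mathbf z$. The density of $\mathbf w$ is $\pi^{1-n}\,\mathbb E\big[|\det\mathbf K|^2e^{-\|\mathbf K\mathbf w\|^2}\big]$.

From here on let $x_j=|v_j|^2$, and put $\boldsymbol\Sigma=(\mathbf I+\mathbf w\mathbf w^\dagger)^{-1}=\mathbf I-x_1\mathbf w\mathbf w^\dagger$. Its determinant is $x_1$. Completing the square in $\mathbf K$ turns the density into

$$\pi^{1-n}x_1^n\,e^{-\sum_ja_jx_j}\;\mathbb E\big|\det(\mathbf D'\boldsymbol\Sigma^{1/2}+\mathbf Z_0')\big|^2.$$

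Distinct minors of $\mathbf Z_0'$ are orthogonal, and a minor of order $k$ has second moment $k!=\int_0^\infty t^ke^{-t}dt$. The last expectation is therefore $\int_0^\infty e^{-t}\det(t\mathbf I+\mathbf D'\boldsymbol\Sigma\mathbf D')\,dt$, where

$$\det(t\mathbf I+\mathbf D'\boldsymbol\Sigma\mathbf D')=\frac{P(t)}t\Big(1-\sum_{j\ge2}a_jx_jr_j\Big)=P(t)\sum_{j=1}^nx_jr_j.$$

The image of the measure $\pi^{1-n}x_1^n\,d\mathbf w$ is $dx_2\cdots dx_n$, so we recover (A4). Thus (A2) and (A3) agree, which proves (7).

## Appendix B: Proofs of Equations (8) and (9)

Being a Gaussian convolution, $F$ is smooth. It suffices to prove (8) when the $a_j$ are positive and distinct. Write $\mathbf D=\mathbf U\mathbf d\mathbf V$ with $\mathbf U,\mathbf V$ unitary and $\mathbf d=\operatorname{diag}(d_j)$. Appendix A gives

$$F_j\ge0,\qquad a_jF_j\le1,\qquad\sum_jF_j\le1.\tag{B1}$$

**Second derivatives.** The derivative $\partial_{\mu\nu}^2F(\mathbf D)$ equals $\partial_z^2F(\mathbf d+z\mathbf Y)$ at $z=0$, where $Y_{jk}=\overline{U_{\mu j}V_{k\nu}}$. Pure $z$-derivatives of the eigenvalues can be computed with $\bar z=0$, that is, from the matrix $\mathbf d^2+z\mathbf d\mathbf Y$. Its eigenvalues are

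$$a_j+zd_jY_{jj}+z^2\sum_{k\ne j}\frac{d_jd_kY_{jk}Y_{kj}}{a_j-a_k}+O(z^3).$$

Since $\mathbf Y$ has rank one, $Y_{jk}Y_{kj}=Y_{jj}Y_{kk}$. With $F_{jk}=\partial F_j/\partial a_k$, the chain rule gives

$$\partial_{\mu\nu}^2F=-\sum_{j,k}h_{jk}Y_{jj}Y_{kk},\tag{B2}$$

where

$$h_{jj}=-a_jF_{jj},\qquad h_{jk}=-d_jd_k\Big(F_{jk}+\frac{F_j-F_k}{a_j-a_k}\Big)\quad(j\ne k).$$

**A positive formula for $h_{jk}$.** Let $\varepsilon',\varepsilon''$ be two more independent unit exponentials. Define $t_j$ as in (A1), with $\varepsilon'r_j$ added to the sum. Define $t_{jk}$ likewise with $\varepsilon'r_j+\varepsilon''r_k$ added, allowing $j=k$.

Weighting the law of $\varepsilon_j$ by $\varepsilon_j$ gives the law of $\varepsilon_j+\varepsilon'$. Therefore

$$F_j=\mathbb E\,r_j(t_j)=\int_0^\infty r_j(t)^2\Pr\{t_j\le t\}\,dt.\tag{B3}$$

Let $J(\lambda_1,\dots,\lambda_l)$ be the integral of $e^{-\sum\lambda_iu_i}$ over $\{u_i\ge0,\ \sum u_i\le1\}$. It is symmetric, and convolving two exponentials shows that

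$$J(\dots,\lambda)-J(\dots,\lambda')=-(\lambda-\lambda')\,J(\dots,\lambda,\lambda').\tag{B4}$$

Let $J_j$ be its value on the list $a_1+t,\dots,a_n+t$ with $a_j+t$ appended. Let $J_{jk}$ have $a_k+t$ appended as well. Then

$$\Pr\{t_j\le t\}=\frac{PJ_j}{r_j},\qquad\Pr\{t_{jk}\le t\}=\frac{PJ_{jk}}{r_jr_k},\qquad F_j=\int_0^\infty Pr_jJ_j\,dt.$$

For $j\ne k$, (B4) and its limit $\lambda'\to\lambda$ give

$$F_{jk}=\int_0^\infty P\,(r_jr_kJ_j-r_jJ_{jk})\,dt,\qquad\frac{F_j-F_k}{a_j-a_k}=-\int_0^\infty P\,(r_jr_kJ_j+r_kJ_{jk})\,dt.$$

The product $Pr_j$ does not involve $a_j$, while $a_j$ occurs twice in $J_j$. Hence $F_{jj}=-2\int_0^\infty Pr_jJ_{jj}\,dt$. All these integrands are bounded and $O(t^{-3})$, which justifies the differentiation. For all $j,k$ we obtain

$$h_{jk}=d_jd_k\int_0^\infty r_jr_k(r_j+r_k)\Pr\{t_{jk}\le t\}\,dt=d_jd_k\,\mathbb E\big[r_j(t_{jk})\,r_k(t_{jk})\big].\tag{B5}$$

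**Proof of (8).** We have $d_jd_kr_jr_k\le\sqrt{r_jr_k}\le(r_j+r_k)/2$. Also $t_{jk}$ is stochastically larger than $t_j$ and $t_k$, and the functions $r_j$ decrease. So (B3) and (B5) give

$$0\le h_{jk}\le\tfrac12(F_j+F_k).$$

Summing (B2) over $\mu,\nu$ and using the symmetry in $j,k$,

$$|\mathcal LF|\le\sum_jF_j\sum_k\big|(\mathbf U^T\mathbf U)_{jk}\big|\,\big|(\mathbf V\mathbf V^T)_{jk}\big|.$$

Both $\mathbf U^T\mathbf U$ and $\mathbf V\mathbf V^T$ are unitary, so the inner sum is at most 1 by Cauchy-Schwarz. Now (8) follows from (B1).

**Proof of (9).** By (B1), $\sum_{\mu,\nu}|\partial_{\mu\nu}F|^2=\sum_ja_jF_j^2\le1$. Since $F(\mathbf D)=\mathbb EF(\sqrt2\,\mathbf D+\mathbf Z_0)-n\ln2$, the second derivatives of $F$ are bounded as well.

Fix $0<s<1-b$. In law, $\mathbf Z_b=\sqrt s\,\mathbf Z_0+\mathbf Z'$, where $\mathbf Z'$ is independent of $\mathbf Z_0$ and has quadrature variances $(1-s\pm b)/2$. Thus

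$$\Phi(b;\mathbf D)=n\ln s+\mathbb E\,F\big((\mathbf D+\mathbf Z')/\sqrt s\big).$$

Differentiate the two variances with respect to $b$. For an entry $x+\mathrm iy$ this produces $\frac14(\partial_x^2-\partial_y^2)=\operatorname{Re}\partial^2$. Hence

$$\frac{\partial\Phi}{\partial b}=\frac1s\operatorname{Re}\mathbb E\,(\mathcal LF)\big((\mathbf D+\mathbf Z')/\sqrt s\big).$$

Apply (8) and let $s\uparrow1-b$.

**Unequal pseudo-variances.** The matrix $g_{jk}=\mathbb E[d_jx_j\,d_kx_k]$, with $x_j=\varepsilon_jr_j(t_*)$, is positive semidefinite. The weighting used for (B3), together with (B5), shows that $g_{jk}=(1+\delta_{jk})h_{jk}$.

With $\boldsymbol\xi=(Y_{jj})_j$, (B2) gives $|\partial_{\mu\nu}^2F|\le\boldsymbol\xi^\dagger(\mathbf g+\operatorname{diag}(h_{jj}))\boldsymbol\xi$. Since $\sum_{\mu,\nu}\boldsymbol\xi\boldsymbol\xi^\dagger=\mathbf I$,

$$\sum_{\mu,\nu}|\partial_{\mu\nu}^2F|\le3\sum_jh_{jj}\le3.$$

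Along the pseudo-variances $\lambda b_{\mu\nu}$, $0\le\lambda\le1$, the same interpolation bounds the $\lambda$-derivative by $3b/(1-\lambda b)$. Its integral is $-3\ln(1-b)$, as claimed in Sec. IV.

## Appendix C: The Extremal Channels

Put $f_n(z)=\det(\mathbf I-z\mathbf Z_b/\sqrt n)$. The left side of (11) is $u_n(z)=\mathbb E\ln|f_n(z)|^2$. Call the right side $u(z)$.

We use two results of Bordenave, Chafaï and García-Zelada [13, Theorem 1.2 and Sec. 4.1]. They hold for iid entries with mean 0, variance 1 and pseudo-variance $b$, and for each $|z|<1$:

- $f_n(z)$ converges in law to $\sqrt{1-bz^2}\,e^{-\chi(z)}$, where $\chi(z)$ is a centered complex Gaussian variable.
- $\mathbb E|f_n(z)|^2\le1/(1-|z|^2)$.

By the second result, $u_n(z)\le-\ln(1-|z|^2)$, and the positive parts of $\ln|f_n(z)|^2$ are uniformly integrable. The first result and Fatou's lemma for the negative parts then give $\limsup_nu_n(z)\le u(z)$. By dominated convergence, $(u_n-u)_+\to0$ in $L^1$ on the circle $|z|=\varrho$.

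Since $f_n(0)=1$, Jensen's formula shows that the mean of $u_n$ on this circle is nonnegative. The mean of $u$ is zero. Hence $\int(u_n-u)_-\le\int(u_n-u)_+\to0$, which proves (11).

It remains to justify the high-power limit. Let $\mathbf H=\mathbf D+\mathbf Z_b$ and $\mathbf W=\mathbf H^\dagger\mathbf H$. If $\operatorname{tr}\mathbf Q\le\mathcal P$, the arithmetic-geometric mean inequality gives

$$\det(\mathbf I+\mathbf Q\mathbf W)=\det\mathbf W\,\det(\mathbf Q+\mathbf W^{-1})\le\det\mathbf W\,\Big(\frac{\mathcal P+\operatorname{tr}\mathbf W^{-1}}n\Big)^n.$$

The isotropic input gives at least $(\mathcal P/n)^n\det\mathbf W$. Since $\ln(1+\operatorname{tr}\mathbf W^{-1})$ is integrable, both standard inputs satisfy

$$\mathcal C(q)\ln2-n\ln(\mathcal P/n)\longrightarrow\Phi(b;\mathbf D)\qquad(\mathcal P\to\infty).$$

## Appendix D: Brownian Motion and the Bound (10)

Realize $\mathbf Z_b$ as the time-one value of a matrix Brownian motion $\mathbf X_u$. Its generator is

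$$\mathcal A=\Delta+\tfrac b2(\mathcal L+\bar{\mathcal L}),\qquad\Delta=\sum_{\mu,\nu}\partial_{\mu\nu}\bar\partial_{\mu\nu}.$$

We construct a supersolution of the associated heat equation. Moving a spectral parameter along with the matrix is a known device; see for example [14]. The correction $B$ below is a regularized version of a term suggested by the asymptotic formulas in [6], [7]. All constants in $O(\cdot)$ are absolute.

**Resolvent estimates.** For $t>0$ put

$$\mathbf G=(t\mathbf I+\mathbf D^\dagger\mathbf D)^{-1},\qquad\widetilde{\mathbf G}=(t\mathbf I+\mathbf D\mathbf D^\dagger)^{-1},\qquad\mathbf S=\mathbf G\mathbf D^\dagger,$$

$$\ell=-\ln\det\mathbf G,\quad m=\operatorname{tr}\mathbf G,\quad p=\operatorname{tr}\mathbf G^2,\quad\gamma=\operatorname{tr}\mathbf S\mathbf S^T,\quad\theta=t^2\operatorname{tr}(\mathbf G\mathbf G^T)\operatorname{tr}(\widetilde{\mathbf G}\widetilde{\mathbf G}^T).$$

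From $\mathbf S\mathbf S^\dagger\preceq\mathbf G\preceq t^{-1}\mathbf I$ we get

$$\operatorname{tr}(\mathbf S\mathbf S^\dagger)^2\le p\le m/t,\qquad|\gamma|\le m,\qquad0\le\theta\le m^2.$$

With $\mathbf E_{\mu\nu}$ the matrix units, the resolvent identity gives

$$\partial_{\mu\nu}\mathbf S=-\mathbf S\mathbf E_{\mu\nu}\mathbf S,\qquad\bar\partial_{\mu\nu}\mathbf S=t\,\mathbf G\mathbf E_{\nu\mu}\widetilde{\mathbf G},$$

$$\bar\partial_{\mu\nu}\mathbf G=-\mathbf G\mathbf E_{\nu\mu}\mathbf S^\dagger,\qquad\bar\partial_{\mu\nu}\widetilde{\mathbf G}=-\mathbf S^\dagger\mathbf E_{\nu\mu}\widetilde{\mathbf G}.$$

The first derivatives are then

$$\partial_{\mu\nu}\ell=S_{\nu\mu},\quad\partial_{\mu\nu}m=-(\mathbf G\mathbf S)_{\nu\mu},\quad\partial_{\mu\nu}\gamma=-2(\mathbf S\mathbf S^T\mathbf S)_{\nu\mu},\quad\bar\partial_{\mu\nu}\gamma=2t(\widetilde{\mathbf G}\mathbf S^T\mathbf G)_{\mu\nu}.$$

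Differentiating again gives $\Delta\ell=tm^2$, $\mathcal L\ell=-\gamma$ and

$$\mathcal L\gamma=2\gamma^2+4\operatorname{tr}(\mathbf S\mathbf S^T)^2,\qquad\bar{\mathcal L}\gamma=2\theta-4t\operatorname{tr}(\bar{\mathbf S}\widetilde{\mathbf G}\mathbf S^T\mathbf G).$$

Below, subscripts $t$ and $s$ denote partial derivatives. Since $\Delta$ and $\mathcal L$ commute and $m=\ell_t$,

$$\Delta\gamma=-\mathcal L(tm^2)=2tm\gamma_t-2t\sum_{\mu,\nu}(\partial_{\mu\nu}m)^2.$$

Each $t$-derivative inserts a factor of norm at most $1/t$. Let $\nabla$ be the gradient in $\mathbf D$. Hölder's inequality for traces yields

$$\gamma_t=O(p),\qquad\gamma_{tt}=O(p/t),\qquad|\nabla m|+|\nabla\gamma|+t|\nabla\gamma_t|=O\big(\sqrt{p/t}\big),\tag{D1}$$

$$\mathcal A\ell=tm^2-b\operatorname{Re}\gamma,\qquad\mathcal A\gamma=2tm\gamma_t+b(\gamma^2+\theta)+O(p).\tag{D2}$$

**The trial function.** Put

$$B(z)=\tfrac12\ln\big(|1-z|^2+|z|^2\big)=\tfrac12\ln\big(2|z-\tfrac12|^2+\tfrac12\big).$$

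Its first and second derivatives are bounded on $\mathbb C$. Its derivative in the direction $\xi$ is

$$B'(z)[\xi]=\frac{\operatorname{Re}[(2\bar z-1)\xi]}{|1-z|^2+|z|^2}.$$

Expanding, for every $\vartheta\ge0$,

$$\operatorname{Re}z+B'(z)[z-z^2-\vartheta]=\frac{(1-\vartheta)|z|^2+\vartheta|1-z|^2}{|1-z|^2+|z|^2}\ge-(\vartheta-1)_+.\tag{D3}$$

Let $\kappa$ be a large constant. The constants in $O(\cdot)$ do not depend on it. For $s>0$ set $y=t/s$, $z=bs\gamma$ and $\beta=B(z)$, and define

$$\Psi=\ell-y-\frac{\kappa^2}y+\beta,\qquad U(\mathbf D,s)=\max_{t\ge\kappa s}\Psi.$$

We have $\Psi_t=m+\beta_t-(1-\kappa^2/y^2)/s$. By (D1), $\beta_t=O(sp)=O(m/y)$, so $m/2\le m+\beta_t\le2m$ for $y\ge\kappa$. Thus $\Psi_t>0$ at $y=\kappa$. Since $\Psi\to-\infty$ as $t\to\infty$, the maximum is interior.

At any critical point with $y\ge\kappa$,

$$s(m+\beta_t)=1-\frac{\kappa^2}{y^2},\qquad\text{so that}\qquad sm\le1+O(1/y)\le2.\tag{D4}$$

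There $s^2p\le2/y$. Hence (D1) gives $\beta_{tt}=O(sp/t+s^2p^2)=O(p/y)$ and $|\nabla\beta_t|=O(y^{-1}\sqrt{p/t})$. It follows that

$$-\Psi_{tt}\ge\frac p2+\frac{2\kappa^2}{s^2y^3},\qquad|\nabla\Psi_t|^2=O(p/t).\tag{D5}$$

Every such critical point is thus a nondegenerate maximum. So there is only one, and $U$ is smooth.

**The supersolution property.** All quantities are now evaluated at the maximizer. Implicit differentiation gives

$$U_s=\Psi_s,\qquad\mathcal AU=\mathcal A\Psi+O\big(|\nabla\Psi_t|^2/|\Psi_{tt}|\big).$$

The error term is $O(m/y)$. Indeed, if $y^2\ge2\kappa^2$, then $sm\ge1/4$ by (D4), and (D5) bounds the error by $O(1/t)=O(m/y)$. Otherwise $|\Psi_{tt}|\ge1/(st)$, and the error is $O(sp)=O(m/y)$.

Put $\vartheta=b^2s^2\theta$. From (D1), (D2) and (D4),

$$\Psi_s=y(m+\beta_t)+\frac1sB'(z)[z],$$

$$\mathcal A\Psi=tm^2+2tm\beta_t-\frac{\operatorname{Re}z}s+\frac1sB'(z)[z^2+\vartheta]+O(sp).$$

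Subtracting, and using (D3) and (D4),

$$U_s-\mathcal AU\ge\frac{\kappa^2}y(m+\beta_t)+t\beta_t^2-\frac{(\vartheta-1)_+}s-O(m/y).$$

Recall that $\vartheta\le(sm)^2$. If $\vartheta>1$, then $1/s<m$, and (D4) gives $\vartheta-1=O(1/y)$. So the third term is also $O(m/y)$, and

$$U_s-\mathcal AU\ge\Big(\frac{\kappa^2}2-O(1)\Big)\frac my\ge0$$

once $\kappa$ is a sufficiently large absolute constant.

**End of the proof.** We have $|\nabla U|=|\nabla\Psi|=O(s^{-1/2})$. Apply Itô's formula to $U(\mathbf D+\mathbf X_u,1-u)$. For $0<\delta<1$ it gives

$$\mathbb E\,U(\mathbf D+\mathbf X_{1-\delta},\delta)\le U(\mathbf D,1).$$

The choice $t=\kappa s$ shows that $U(\mathbf D,s)\ge\ln|\det\mathbf D|^2-2\kappa-\frac12\ln2$.

In the other direction, (7) gives $\ell-t\le F(\mathbf D)$ for every $t>0$. At the maximizer $|z|\le sm\le2$. Hence $U(\mathbf D,1)\le F(\mathbf D)+\frac12\ln13$.

With $c_0=2\kappa+\frac12\ln26$ we conclude that

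$$\mathbb E\ln\big|\det(\mathbf D+\sqrt{1-\delta}\,\mathbf Z_b)\big|^2\le F(\mathbf D)+c_0.$$

Replace $\mathbf D$ by $\sqrt{1-\delta}\,\mathbf D$ and let $\delta\to0$. This proves (10).

## Appendix E: Proof of Theorem 3

Let $\alpha=M-N$ and $w(\lambda)=\lambda^\alpha e^{-\lambda}$, and let $L_j=L_j^{(\alpha)}$ be the Laguerre polynomials. Kumar and Pandey [5, Sec. III] give the level density $R_1$ of the $N$ nonzero eigenvalues of $\mathbf H^\dagger\mathbf H$. After reindexing and use of the duplication formula, their result reads

$$R_1(\lambda;b)-R_1(\lambda;0)=\frac{\Gamma(N)}{\Gamma(M)}\,w\,L_{N-1}\sum_{k\ge1}\frac{(N/2)_k}{((M+1)/2)_k}\,b^{2k}L_{N-1+2k}.$$

Integrate this against $\ln(1+\rho\lambda)$, where $\rho=\mathcal P/N_t$. For $b<1$, Cauchy-Schwarz in $L^2(w)$ justifies termwise integration. With $l=N-1$ and $j=l+2k$, we obtain (14) with

$$\eta_k=-2k\,\frac{\Gamma(N)}{\Gamma(M)}\int_0^\infty\ln(1+\rho\lambda)\,wL_lL_j\,d\lambda.$$

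Insert $\ln(1+\rho\lambda)=\int_{1/\rho}^\infty[s^{-1}-(s+\lambda)^{-1}]\,ds$. Orthogonality removes the term $s^{-1}$. In the other term it allows $L_l(\lambda)$ to be replaced by $L_l(-s)$. Rodrigues' formula then gives

$$\eta_k=2k\,\frac{\Gamma(N)}{\Gamma(M)}\int_{1/\rho}^\infty L_l(-s)\int_0^\infty\frac{\lambda^jw(\lambda)}{(s+\lambda)^{j+1}}\,d\lambda\,ds.$$

Since $L_l(-s)>0$, the function $\eta_k$ increases strictly from 0.

To find its limit, use the Laguerre equation in the form $(j-l)\,wL_lL_j=[\lambda w\,(L_jL_l'-L_lL_j')]'$, together with $L_j'=-\sum_{i<j}L_i$. Integration by parts gives

$$-2k\int_0^\infty\ln\lambda\;wL_lL_j\,d\lambda=\int_0^\infty w\,(L_jL_l'-L_lL_j')\,d\lambda=\int_0^\infty wL_l^2\,d\lambda=\frac{\Gamma(M)}{\Gamma(N)}.$$

Hence $\eta_k\to1$ as $\mathcal P\to\infty$. Equation (14) extends to $b=1$ by continuity and monotone convergence.

Finally, $(N/2)_k/((M+1)/2)_k<1$, and this ratio tends to 1 as $N=M\to\infty$. Since

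$$\sum_{k\ge1}\frac{b^{2k}}{2k}=-\frac12\ln(1-b^2)=\ln\frac{1+q^2}{2q},$$

both (15) and its sharpness follow.
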